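# Critical inner tolerances for regularization methods in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the inner problems must be solved in the regularization method of Malick, Povh, Rendl and Wiegele for semidefinite programming (SDP). We consider solvable problems with independent equations and a primal Slater point, and allow any inner solver that meets the stopping test. Suppose that the regularization parameter is constant and that the $p$-th tolerance is proportional to $p^{-\alpha}$. Then asymptotic feasibility is guaranteed on this whole class if and only if $\alpha\ge 1/3$, boundedness of the dual iterates if and only if $\alpha\ge 1/2$, and convergence of the primal iterates if and only if $\alpha\ge1$. We also compute the three critical exponents in terms of a singularity degree. Under strict complementarity they are $1/4$, $1/3$ and $1/2$.

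**Key words:** semidefinite programming, augmented Lagrangian method, nonsummable errors, singularity degree

## 1 Introduction

### 1.1 Motivations

Let $\mathcal S_n$ be the space of symmetric matrices of order $n$, with the trace inner product. Given $C\in\mathcal S_n$, $b\in\mathbb R^m$ and a linear map $\mathcal A:\mathcal S_n\to\mathbb R^m$, we consider the semidefinite program
$$\min\{\langle C,X\rangle:\ \mathcal AX=b,\ X\succeq0\}\tag{1}$$
and its dual
$$\max\{b^\top y:\ C-\mathcal A^*y=Z,\ Z\succeq0\}.\tag{2}$$

The regularization method of [MPRW09], which contains the boundary point method [PRW06], is a proximal method for (1) and an augmented Lagrangian method for (2). Its $p$-th inner loop ends when the primal residual $\|\mathcal AX-b\|$ is at most a tolerance $\varepsilon_p$. The convergence theorem [MPRW09, Theorem 4.5] assumes Slater points for both problems, a constant regularization parameter, bounded dual iterates $y_p$, and $\sum_p\varepsilon_p<\infty$. It concludes that the iterates are asymptotically feasible, so that their accumulation points are solutions.

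Summable errors have been the standard hypothesis since Rockafellar [Roc76a], [Roc76b]. They underlie the analyses for SDP in [ZST10], [CST19] and [LDZ24], which prove convergence of the multipliers and, under growth conditions, linear rates. Recently, Li, Rockafellar and Sun [LRS26] obtained bounded iterates with optimal cluster points from a test on the stationarity residual, when the solution set of the problem being augmented is bounded. We therefore claim no novelty for removing the boundedness hypothesis when the errors are summable.

Summability can be avoided by changing the stopping test, as in the relative criterion of Eckstein and Silva [ES13], which uses an auxiliary sequence. It can also be avoided by prescribing the inner step, as in the alternating direction method [WGY10]. Proximal methods with persistent errors are studied in [Zas11] and [LMT26], where approximate solutions are obtained. To our knowledge, it has not been determined which nonsummable tolerances are safe for the original test.

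We answer this question for solvable problems with independent equations and a primal Slater point. The answer depends on the *degree* $d\ge1$ of the problem, a count of facial reduction steps which equals $1$ exactly under strict complementarity. Set
$$\gamma=\gamma_d=\frac{2^d}{2^d-1}\in(1,2].$$
For a constant regularization parameter and $\varepsilon_p=\kappa p^{-\alpha}$, Theorem 5.4 and Corollary 5.5 give the following critical values of $\alpha$.

| Property | Degree $1$ | Degree at most $d$ | Any degree |
|---|---|---|---|
| Asymptotic feasibility | $1/4$ | $1/(\gamma+2)$ | $1/3$ |
| Bounded dual iterates | $1/3$ | $1/(\gamma+1)$ | $1/2$ |
| Convergent primal iterates | $1/2$ | $1/\gamma$ | $1$ |

Above a critical value, the property holds whatever the inner solver. Below it, we construct a problem and iterates that pass every inner test and violate the property. In the last column, the critical values themselves are safe. In particular, the conclusion of [MPRW09, Theorem 4.5] holds with $\varepsilon_p=p^{-1/3}$, without a dual Slater point and without any boundedness assumption.

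Two further results allow arbitrary tolerances and regularization parameters $t_p$ bounded away from zero. Primal convergence is guaranteed in degree at most $d$ if and only if $\sum_pt_p\varepsilon_p^{\gamma}<\infty$ (Theorem 5.2). If a dual Slater point exists too, the first two properties need only $\varepsilon_p\to0$ (Proposition 5.1).

The next subsection fixes the setting. Section 2 gives an error bound for the dual problem, and Section 3 derives estimates for the outer iterations. Section 4 constructs the worst-case examples. Section 5 combines these elements into the convergence theorems.

### 1.2 Runs of the algorithm

**Standing assumption.** Unless stated otherwise, every problem satisfies:

**(H)** $\mathcal A$ is surjective, (1) has a feasible point $\hat X\succ0$, and (1) has a solution.

Surjectivity only excludes redundant equations. Under (H), problem (2) is solvable and has the same optimal value $v$ as (1). We write $\mathcal P$ for the solution set of (1) and $\mathcal D$ for the set of optimal $y$ in (2). For $\bar y\in\mathcal D$, we call $C-\mathcal A^*\bar y$ an optimal slack. The set $\mathcal P$ may be unbounded.

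**Iterates.** Fix tolerances $\varepsilon_p\ge0$ and parameters $t_p\ge\underline t>0$. Starting from $Y_0\in\mathcal S_n$, the $p$-th outer iteration of [MPRW09, Algorithm 4.3] finds $y_p$ and sets
$$Y_p=t_p(\mathcal A^*y_p-C+Y_{p-1}/t_p)_+,\qquad Z_p=-(\mathcal A^*y_p-C+Y_{p-1}/t_p)_-,$$
where $(\cdot)_\pm$ are the projections onto the positive and negative semidefinite cones. Introduce the residuals
$$e_p=\mathcal AY_p-b,\qquad G_p=C-\mathcal A^*y_p-Z_p.$$
By Moreau's decomposition, the update is equivalent to
$$Y_p\succeq0,\quad Z_p\succeq0,\quad\langle Y_p,Z_p\rangle=0,\quad Y_p=Y_{p-1}-t_pG_p.\tag{3}$$
A *run* is any sequence satisfying (3) and $\|e_p\|\le\varepsilon_p$ for all $p\ge1$. Our positive results thus cover every inner solver. Our negative results concern the stopping test, and not a particular solver.

**Convergence properties.** We study three properties of a run:

- **(C1)** $e_p\to0$, $G_p\to0$ and $\langle C,Y_p\rangle\to v$;
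- **(C2)** $(y_p)$ is bounded and $\operatorname{dist}(y_p,\mathcal D)\to0$;
- **(C3)** $(Y_p)$ converges to a point of $\mathcal P$.

By (3), property (C1) implies that every accumulation point of the run is a primal-dual solution. Throughout, $K$ and $c$ denote positive constants that may change from line to line and do not depend on the iteration index.

## 2 Dual problem: degree and error bound

We use facial reduction [BW81] to describe the optimal slacks. All matrices in the relative interior $\operatorname{ri}\mathcal P$ have the same kernel, which we call $V_1$. By complementarity, a dual feasible slack is optimal exactly when its range lies in $V_1$.

**Definition 2.1** (Degree)**.** A *reduction chain* of length $d$ consists of subspaces $V_1\supsetneq\dots\supsetneq V_d$, with orthogonal projectors $\Pi_j$, and matrices $U_2,\dots,U_d\in\mathcal S_n$, such that some optimal slack has range $V_d$ and, for $2\le j\le d$,
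$$\mathcal AU_j=0,\quad\langle C,U_j\rangle=0,\quad\Pi_{j-1}U_j\Pi_{j-1}\succeq0,\quad V_j=V_{j-1}\cap\ker(\Pi_{j-1}U_j\Pi_{j-1}).$$
The *degree* of the problem is the least length of a reduction chain.

This is one plus the singularity degree [Stu00] of the dual constraints restricted to $V_1$. Such chains also appear in the normal form of [Pat26]. Degree one means that a strictly complementary solution exists. The following standard facts are included for completeness.

**Lemma 2.2** (Range of the degree)**.** *The degree is well defined and is at most $\max(1,n-1)$.*

*Proof.* Let $\mathcal L=C+\operatorname{range}\mathcal A^*$, and let $\mathcal F_j$ be the cone of positive semidefinite matrices with range in $V_j$. Suppose that $V_j$ has been built, that $\mathcal F_j$ contains all optimal slacks, and that none has range $V_j$. Then $\mathcal L$ misses $\operatorname{ri}\mathcal F_j$. By separation [Roc70, Theorem 11.2], some form $\langle U,\cdot\rangle$ equals a constant $\beta$ on $\mathcal L$ and exceeds $\beta$ on $\operatorname{ri}\mathcal F_j$. Since $\mathcal F_j$ is a cone meeting $\mathcal L$, we have $\beta=0$. Hence $U_{j+1}=U$ extends the chain, and $\mathcal F_{j+1}$ still contains all optimal slacks. The dimension drops at each step, so the process ends.

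Now let $d\ge2$. If $V_1=\mathbb R^n$, then $\mathcal P=\{0\}$, although $U_2$ would be a nonzero solution. If $V_d=\{0\}$, then $0$ is an optimal slack, so $\hat X$ is optimal and $V_1=\{0\}$. Both cases are impossible, and therefore $d-1\le\dim V_1-\dim V_d\le n-2$. □

The next bound is a variant of Sturm's [Stu00], and its proof follows his argument. We need a form that is global and in which the linear residual enters through its square.

**Proposition 2.3** (Error bound)**.** *For $\bar Y\in\mathcal P$, $y\in\mathbb R^m$ and $Z\succeq0$, set*
$$G=C-\mathcal A^*y-Z,\qquad r=\langle Z,\bar Y\rangle+\|G\|^2.$$
*There is a constant $K$, independent of $(y,Z)$ and uniform for $\bar Y$ in bounded subsets of $\mathcal P$, such that*
$$\|y\|+\|Z\|\le K(1+r).\tag{4}$$
*In particular $\mathcal D$ is bounded. If the degree is at most $d$ and $\bar Y\in\operatorname{ri}\mathcal P$ is fixed, there is also a constant $K$ such that*
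$$\operatorname{dist}(y,\mathcal D)\le K\big(r^{1/2^d}+r\big).\tag{5}$$

*Proof.* Since $\mathcal A(\hat X-\bar Y)=0$,
$$\lambda_{\min}(\hat X)\operatorname{trace}Z\le\langle Z,\hat X\rangle=\langle Z,\bar Y\rangle+\langle C-G,\hat X-\bar Y\rangle\le K(1+r).$$
Together with the injectivity of $\mathcal A^*$, this proves (4), and also (5) for $r\ge1$.

Let $r\le1$, so that $Z$ is bounded. We may assume that the degree equals $d$. Take a chain of that length and put $\tau_j=\langle I-\Pi_j,Z\rangle$. Factoring $Z=Z^{1/2}Z^{1/2}$ gives
$$\|Z-\Pi_jZ\Pi_j\|\le2\|(I-\Pi_j)Z\|\le K\sqrt{\tau_j}.\tag{6}$$
We have $\tau_1\le Kr$ because $\bar Y\succeq c(I-\Pi_1)$. For $j\ge2$ we have $\Pi_{j-1}U_j\Pi_{j-1}\succeq c(\Pi_{j-1}-\Pi_j)$ and $\langle U_j,Z\rangle=-\langle U_j,G\rangle$. With (6), this yields
$$c(\tau_j-\tau_{j-1})\le\langle U_j,\Pi_{j-1}Z\Pi_{j-1}\rangle\le K\big(\sqrt r+\sqrt{\tau_{j-1}}\big).$$
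By induction, $\tau_j\le Kr^{2^{1-j}}$.

Set $\rho=r^{1/2^d}$. Then $\Pi_dZ\Pi_d$ is within $K\rho$ of $Z$, and hence of $\mathcal L$. The affine spaces $\mathcal L$ and $\operatorname{span}\mathcal F_d$ intersect, so by linear algebra their intersection contains a matrix $Z'$ with $\|Z'-Z\|\le K\rho$. In particular $Z'\succeq-K\rho\,\Pi_d$.

Let $\tilde Z$ be an optimal slack with range $V_d$. For $\mu$ a large enough constant multiple of $\rho$, the matrix $\bar Z=(Z'+\mu\tilde Z)/(1+\mu)$ lies in $\mathcal L\cap\mathcal F_d$. It is thus an optimal slack $C-\mathcal A^*\bar y$, and $\|\bar Z-Z\|\le K\rho$. Finally, $\mathcal A^*(y-\bar y)=\bar Z-Z-G$ gives (5). □

## 3 Outer iterations: estimates

We first bound how far the errors can carry the primal iterates. We then turn this into a bound on the residuals at each iteration.

### 3.1 Using the error bound

Let $\bar Y\in\mathcal P$, $\bar y\in\mathcal D$ and $\bar Z=C-\mathcal A^*\bar y$. From $G_p=\bar Z-Z_p-\mathcal A^*(y_p-\bar y)$ and complementarity, we get
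$$\langle G_p,Y_p-\bar Y\rangle=\langle Z_p,\bar Y\rangle+\langle\bar Z,Y_p\rangle-(y_p-\bar y)^\top e_p.\tag{7}$$
Since $Y_{p-1}=Y_p+t_pG_p$, it follows that
$$\begin{aligned}\|Y_p-\bar Y\|^2+t_p^2\|G_p\|^2&+2t_p\big(\langle Z_p,\bar Y\rangle+\langle\bar Z,Y_p\rangle\big)\\&=\|Y_{p-1}-\bar Y\|^2+2t_p(y_p-\bar y)^\top e_p.\end{aligned}\tag{8}$$
This is the computation behind [MPRW09, Theorem 4.5]. There the two inner products on the left are discarded. We use the first of them to absorb most of the error.

**Proposition 3.1** (Accumulated error)**.** *Assume that the degree is at most $d$ and that $e_p\to0$. Fix $\bar Y\in\operatorname{ri}\mathcal P$ and set $r_p=\langle Z_p,\bar Y\rangle+\|G_p\|^2$. For all large $p$,*
$$\|Y_p-\bar Y\|^2+c\,t_pr_p\le\|Y_{p-1}-\bar Y\|^2+Kt_p\|e_p\|^{\gamma}.\tag{9}$$

*Proof.* Put $c=\min(\underline t,2)/2$. The left side of (8) is at least $\|Y_p-\bar Y\|^2+2c\,t_pr_p$. Choose for $\bar y$ the point of $\mathcal D$ nearest to $y_p$. The exponents $2^d$ and $\gamma$ are conjugate, so (5) and Young's inequality give
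$$2(y_p-\bar y)^\top e_p\le K\|e_p\|\big(r_p^{1/2^d}+r_p\big)\le c\,r_p+K\|e_p\|^\gamma$$
as soon as $\|e_p\|$ is small enough. □

### 3.2 Using the Slater point

When $\sum_p\|e_p\|^\gamma$ diverges, summing (9) controls only averages of the residuals. To reach the last iterate we use the suffix averaging technique of Shamir and Zhang [SZ13], which compares each iterate with earlier ones. Here the iterates satisfy different equations, so we first move the earlier one toward $\hat X$.

**Proposition 3.2** (Last iterate)**.** *Let $t_p=t$ and $\varepsilon_p=\kappa p^{-\alpha}$ with $\kappa,\alpha>0$. Set $R_N=1+\max_{p\le N}\|Y_p\|$. For all large $N$,*
$$|\langle C,Y_N\rangle-v|+\|G_N\|^2\le K\big(N^{-1}R_N^2+N^{-2\alpha}R_N^2+N^{-\alpha}\log N\big).\tag{10}$$

*Proof.* Fix $\bar Y\in\mathcal P$ and an optimal slack $\bar Z=C-\mathcal A^*\bar y$, and put $g_p=\langle\bar Z,Y_p\rangle\ge0$. Let $\mathcal A^\dagger=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}$, and let $Q=I-\mathcal A^\dagger\mathcal A$ be the projector onto $\ker\mathcal A$. Set
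$$\delta=\kappa(N/2)^{-\alpha},\qquad\theta=2\delta\|\mathcal A^\dagger\|/\lambda_{\min}(\hat X).$$
Then $\|e_p\|\le\delta$ for $p\ge N/2$, and $\theta\le1$ for large $N$.

Take any $X\succeq0$ with $\|\mathcal AX-b\|\le\delta$, and put $X^\theta=(1-\theta)X+\theta\hat X$. For $p\ge N/2$, the matrix
$$X'=X^\theta+\mathcal A^\dagger(\mathcal AY_p-\mathcal AX^\theta)$$
is positive semidefinite by the choice of $\theta$, and $Y_p-X'=Q(Y_p-X^\theta)$. Therefore
$$\langle G_p,Q(Y_p-X^\theta)\rangle=\langle\bar Z-Z_p,Y_p-X'\rangle\ge g_p-\langle\bar Z,X\rangle-K\delta.$$
Expand $\|Q(Y_p+tG_p-X^\theta)\|^2$ and sum over $p$. For every integer $l$ with $N/2\le l<N$, we obtain
$$\sum_{p=l+1}^N\Big(2t\big(g_p-\langle\bar Z,X\rangle\big)+t^2\|QG_p\|^2\Big)\le\|Y_l-X^\theta\|^2+K(N-l)\delta,\tag{11}$$
where $K$ does not depend on $X$.

Let $M_j$ be the average of $g_{N-j+1},\dots,g_N$, and let $L=\lfloor N/2\rfloor$. Taking $X=\bar Y$ and $l=N-L$ in (11) gives $M_L\le K(R_N^2/N+\delta)$. Next take $l=N-j$ and $X=Y_l$, for which $\|Y_l-X^\theta\|\le K\delta R_N$. For $1\le j<L$ we get
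$$M_j-M_{j+1}=\frac1{j(j+1)}\sum_{p=N-j+1}^N(g_p-g_{N-j})\le K\,\frac{\delta^2R_N^2+j\delta}{j(j+1)}.$$
Summing over $j$ shows that $g_N=M_1$ is bounded by the right side of (10). The same holds for $g_{N-1}$, and for $|\langle C,Y_N\rangle-v|=|g_N+\bar y^\top e_N|$.

Finally, (11) with $l=N-1$ and $X=Y_{N-1}$ gives
$$t^2\|QG_N\|^2\le2t\,g_{N-1}+K(\delta^2R_N^2+\delta).$$
The remaining component $(I-Q)G_N=\mathcal A^\dagger(e_{N-1}-e_N)/t$ has norm at most $K\delta$. □

## 4 Outer iterations: worst-case examples

### 4.1 A common building block

Each example is given by an affine matrix function $X(u,\pi)$ of *variables* $u_i$ and *parameters* $\pi_l$, whose coefficient matrices are nonzero and pairwise orthogonal. Let $B_i$ be the coefficient of $u_i$. The problem is to minimize $\langle C,X(u,0)\rangle$ subject to $X(u,0)\succeq0$.

To put it in the form (1), let $\mathcal A$ give the coordinates in an orthonormal basis of the orthogonal complement of the $B_i$, and let $b=\mathcal AX(0,0)$. Then
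$$\|\mathcal AX(u,\pi)-b\|=\|X(0,\pi)-X(0,0)\|.$$
Write $\Delta$ for the change of a quantity from iteration $p-1$ to iteration $p$. For iterates $Y_p=X(u_p,\pi_p)$, the last equation of (3) has a solution $y_p$ if and only if
$$\|B_i\|^2\Delta u_i=t_p\langle B_i,Z_p-C\rangle\quad\text{for all }i.\tag{12}$$

Conditions (3) are also the optimality conditions for minimizing
$$\langle C,X\rangle+\frac1{2t_p}\|X-Y_{p-1}\|^2\quad\text{over }X=X(u,\pi_p)\succeq0.\tag{13}$$
Multipliers exist when (13) has a Slater point [MPRW09, Proposition 2.6]. In that case we can produce a run by prescribing the parameters $\pi_p$ within the tolerances.

**Remark 4.1** (The primal Slater point cannot be omitted)**.** Minimize $X_{11}$ over $X\in\mathcal S_2$ with $X\succeq0$ and $X_{12}=X_{22}=0$. Both problems are solvable without a gap, and the dual has a Slater point. Treat $X_{12}$ and $X_{22}$ as parameters, with values $p\delta_p$ and $\delta_p^2$. For small enough $\delta_p>0$, this respects any positive tolerances, yet it forces $(Y_p)_{11}\ge p^2$. For constant $t$, the residuals $G_p$ are then unbounded.

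The other examples use the following block of order $d+1$, which is a dual form of Sturm's chain example [Stu00]:
$$T(x,\xi,h)=\begin{pmatrix}x_1&&&-x_2\\&\ddots&&\vdots\\&&x_d&-x_{d+1}\\-x_2&\cdots&-x_{d+1}&\xi\end{pmatrix},\qquad x_{d+1}:=h.$$
Here $h$ is a parameter, the variables $x_2,\dots,x_d,\xi$ occur only in this block, and the block contributes $\xi$ to the objective.

For $h>0$, a Schur complement shows that $T\succeq0$ is equivalent to
$$x_1,\dots,x_d>0,\qquad\xi\ge\sum_{j=1}^dx_{j+1}^2/x_j.\tag{14}$$
In this case $\ker T$ lies in the span of $z=(z_1,\dots,z_d,1)$, where $z_j=x_{j+1}/x_j$. The matching diagonal block $S$ of $Z_p$ is therefore $\lambda zz^\top$ with $\lambda\ge0$, and (12) includes
$$\Delta\xi=t_p(\lambda-1),\qquad3\Delta x_j=t_p\lambda(z_j^2-2z_{j-1})\quad(2\le j\le d).\tag{15}$$

**Lemma 4.2** (Cost of an error)**.** *Let $0<h\le1\le x_1$ and $\zeta=h^\gamma x_1^{1-\gamma}$. If $T\succeq0$, then $\xi\ge\zeta$. Conversely, $T\succeq0$ for $\xi=d\zeta$ and suitable $x_2,\dots,x_d\in(0,x_1]$.*

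*Proof.* The $2\times2$ minors give $(x_{j+1}/\xi)^2\le x_j/\xi$. Hence $(h/\xi)^{2^d}\le x_1/\xi$, which is $\xi\ge\zeta$. For the converse, take $x_j=\zeta(x_1/\zeta)^{2^{1-j}}$. This formula gives $x_{d+1}=h$, and every term of the sum in (14) equals $\zeta$. □

An error thus rewards an increase of $x_1$. We use this effect in three block diagonal problems.

- **Problem A** is the block $T$ alone, with $x_1$ a variable.
- **Problem B** has blocks $T(x,\xi,h)$ and $T(x',\xi',h')$ and objective $\xi+\xi'$. Here $x_1=1+\sigma$ and $x_1'=1-\sigma$ for a variable $\sigma$.
- **Problem C**, for an integer $k\ge3$, has the block $T$ with $x_1=w_1$, together with the blocks
$$H_j=\begin{pmatrix}w_{j-1}&w_j\\w_j&w_{j+1}\end{pmatrix},\qquad1\le j\le k-1.$$
Here $w_1,\dots,w_k$ are variables, and $w_0=a$, where $a-1$ is a parameter.

**Lemma 4.3** (Regularity of the examples)**.** *Problems A, B and C satisfy (H) and have degree at most $d$. Problem B also has a dual Slater point.*

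*Proof.* A primal Slater point is obtained with positive $x_j$ and $x_j'$, large $\xi$ and $\xi'$, $\sigma=0$ and $w_i=2^{i^2}$. The optimal value is $0$, and the solutions are the feasible points at which each $T$ block vanishes outside its first entry. So $V_1$ is spanned by the last $d$ coordinates of the $T$ blocks.

Take for $U_j$ the coefficient of $x_j$, plus that of $x_j'$ in Problem B. Then $V_j$ is spanned by the coordinates $j+1,\dots,d+1$ of these blocks, and $V_d$ is the range of the optimal slack $C$.

For Problem B, a positive definite slack is obtained by taking both blocks equal to
$$\begin{pmatrix}I/d&\mathbf 1/(2d)\\\mathbf 1^\top/(2d)&1\end{pmatrix},$$
where $\mathbf 1$ is the vector of ones. □

### 4.2 Primal iterates that do not converge

**Proposition 4.4** (Drift)**.** *If $\sum_pt_p\varepsilon_p^\gamma=\infty$, then each of Problems A and B has a run for which $(Y_p)$ does not converge.*

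*Proof.* Start from a feasible point. For all parameter values, (13) has a Slater point. The choice $h_p=\varepsilon_p/2$, with $h_p'=0$ in Problem B, respects the tolerances.

We first show that if this choice is made for all large $p$ and $(Y_p)$ converges, then
$$\sum_pt_pS_{11}=\infty.\tag{16}$$
Take $p$ large with $h_p>0$. By (15) we have $\lambda\ge1/2$. Since $\Delta x_j\le x_j=x_{j-1}z_{j-1}$ and the iterates are bounded, (15) also gives $z_j^2\le Kz_{j-1}$. Hence $z_j\le Kz_1^{2^{1-j}}$ and
$$h_p=x_1z_1\cdots z_d\le Kz_1^{2/\gamma}.$$
So $S_{11}=\lambda z_1^2\ge c\,h_p^\gamma$. The bound $S_{11}\ge c\,h_p^\gamma$ is trivial when $h_p=0$, and (16) follows.

In Problem A, equation (12) gives $\Delta x_1=t_pS_{11}$. Thus (16) contradicts convergence.

In Problem B, continue any finite run forever with $(h_p,h_p')=(\varepsilon_p/2,0)$. If the resulting run does not converge, we are done. Otherwise we claim that $\sigma\to1$. Let $S'$ be the second diagonal block of $Z_p$. Complementarity in that block and (12) give
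$$t_px_1'S_{11}'=-3\sum_{j=2}^dx_j'\Delta x_j'-\xi'\Delta\xi'-t_p\xi'\le-\tfrac12\Delta\Big(3\sum_{j=2}^d(x_j')^2+(\xi')^2\Big).$$
If $\lim\sigma<1$, then $x_1'$ has a positive limit, and telescoping yields $\sum_pt_pS_{11}'<\infty$. Since $2\Delta\sigma=t_p(S_{11}-S_{11}')$, this contradicts (16). The claim is proved.

Symmetrically, the choice $(0,\varepsilon_p/2)$ gives either a nonconvergent run or $\sigma\to-1$. Unless a nonconvergent run is met on the way, we can therefore alternate the two choices so that $\sigma>1/2$ and $\sigma<-1/2$ both occur infinitely often. □

### 4.3 Unbounded residuals and dual iterates

In Problem C, a positive $h$ drives $w$ far along the curve $w_i=as^i$. At such a point, a small decrease of $a$ forces a large step. We first construct iterates that stay on these curves. In this subsection $t_p=t$, and we write $W=w_k$.

**Lemma 4.5** (Geometric iterates)**.** *Let $a_p\in[1,2]$ be nonincreasing and let $h_p\in(0,1]$. Problem C has a sequence satisfying (3) with these parameters, in which $w_i=a_ps_p^i$ with $s_p\ge1$, and both $s_p$ and $W_p$ are nondecreasing. With $\beta_p=\log(a_{p-1}/a_p)$, it satisfies*
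$$\|G_p\|\ge c\,\beta_ps_p^{k-2},\qquad\|y_p\|\ge c\,\beta_ps_p^{2k-2},\qquad\|Y_p\|\le Ks_p^k.\tag{17}$$

*Proof.* Write $q=(x_2,\dots,x_d,\xi)$ and $q^\circ=(1,\dots,1,d)$. Start with $q=q^\circ$ and all $w_i=a_0$.

*The primal step.* At iteration $p$, minimize the objective of (13) over $(W,q)$ subject to
$$w_i=a_p^{1-i/k}W^{i/k},\qquad W\ge W_{p-1},\qquad T\succeq0.$$
A minimizer exists by coercivity. It has $s_p\ge s_{p-1}$, so $1\le w_1\le\dots\le w_k$. We show that it satisfies (3) with suitable multipliers.

Let $t\lambda\ge0$ be the Lagrange multiplier of the last inequality in (14). Stationarity in $q$ is (15), and $S=\lambda zz^\top$ is complementary to $T$. Let $\omega_i\in[1,4]$ be the squared norm of the coefficient of $w_i$, so that $\omega_k=1$. Set
$$\mu_1=\omega_1w_1\Delta w_1-t\lambda z_1^2w_1,\qquad\mu_i=\omega_iw_i\Delta w_i\quad(2\le i\le k).$$
Stationarity in $W$ gives $\sum_ii\mu_i\ge0$, with equality if $W>W_{p-1}$. If $W=W_{p-1}$, then every $\Delta w_i\le0$, so equality holds again. Thus
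$$\sum_{i=1}^ki\mu_i=0.\tag{18}$$

*The multipliers.* Put $\ell=\log(W_p/W_{p-1})\ge0$. The quantity
$$\Delta\log w_i=\big(i\ell-(k-i)\beta_p\big)/k\tag{19}$$
is nondecreasing in $i$ and nonnegative at $i=k$. Hence there is $i_0\in\{1,\dots,k-1\}$ such that $\mu_i\le0$ for $i\le i_0$ and $\mu_i\ge0$ for $i>i_0$. (If no $\Delta w_i$ is negative, take $i_0=1$ and use (18).)

Define $\nu_j=\sum_{i>j}(i-j)\mu_i$ for $0\le j\le k+1$. Then
$$\nu_0=\nu_k=\nu_{k+1}=0,\qquad\nu_{i+1}-2\nu_i+\nu_{i-1}=\mu_i\quad(1\le i\le k).\tag{20}$$
The function $\varphi_j(i)=\max(0,1-j/i)$ is nondecreasing, and by (18),
$$\nu_j=\sum_{i=1}^k\big(\varphi_j(i)-\varphi_j(i_0)\big)\,i\mu_i.$$
Every term is nonnegative, so $\nu_j\ge0$. Keeping only the term $i=k$ for $j=1$ gives
$$\nu_1\ge W\Delta W/k.\tag{21}$$

Let $Z_p$ be block diagonal, with the block $S$ in the position of $T$ and the block
$$\frac{\nu_j}{t\,w_j}\begin{pmatrix}s_p&-1\\-1&1/s_p\end{pmatrix}$$
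in the position of $H_j$. Then $Z_p\succeq0$ and $\langle Z_p,Y_p\rangle=0$. After multiplication by $w_i$, equation (12) for $w_i$ is the second relation in (20). So (3) holds.

*The lower bounds.* By (18), $\sum_ii\omega_iw_i\Delta w_i\ge0$. Using $\Delta w_i\le w_i\Delta\log w_i$ and (19), we deduce
$$w_{k-1}^2\beta_p\le\sum_ii(k-i)\omega_iw_i^2\beta_p\le\sum_ii^2\omega_iw_i^2\ell\le4k^3W^2\ell.$$
Thus $\ell\ge\beta_p/(4k^3s_p^2)$, and this lower bound is at most $1$. It follows that
$$\Delta W=W(1-e^{-\ell})\ge\beta_ps_p^{k-2}/(8k^3).$$
The first bound in (17) now follows from $t\|G_p\|\ge\Delta W$. The entry of $\mathcal A^*y_p=C-Z_p-G_p$ in the position of $w_0$ is
$$-\frac{\nu_1}{ta_p}+\frac{\Delta a}{t}\le-\frac{\nu_1}{2t},$$
so (21) gives the second bound.

*The upper bound.* Equip $q$ with the norm $|q|^2=3\sum_{j=2}^dx_j^2+\xi^2$ and its inner product. Replacing $q_p$ by $q^\circ$ keeps $T$ positive semidefinite, by (14). Pairing this change with $S$ and using (15) gives
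$$\langle q^\circ-q_p,\Delta q\rangle+t(d-\xi)\ge0.$$
If $\xi\ge d$, it follows that $|q_p-q^\circ|\le|q_{p-1}-q^\circ|$. If $\xi<d$, then $x_{j+1}^2\le dx_j$, so all $x_j\le\max(d,x_1)\le dW_p$. Since $W_p$ is nondecreasing, induction gives $|q_p-q^\circ|\le KW_p$. Hence $\|Y_p\|\le KW_p\le Ks_p^k$. □

**Proposition 4.6** (Large steps)**.** *Let $t_p=t$ and $\varepsilon_p=\kappa p^{-\alpha}$, with $\kappa>0$ and $0<\alpha<1/\gamma$. Problem C has a run such that, for $N=1,2,4,\dots$,*
$$\|G_{2N+1}\|\ge c\,N^{\frac{k-2}{2k+1}(1-\alpha\gamma)-\alpha},\qquad\|y_{2N+1}\|\ge c\,N^{\frac{2k-2}{2k+1}(1-\alpha\gamma)-\alpha}.\tag{22}$$

*Proof.* Put $\kappa'=\min(\kappa,1)/2$. Apply Lemma 4.5 with $a_p=1+h_p$, where $h_0=h_1=\kappa'$ and
$$h_p=\kappa'(2N)^{-\alpha}\quad\text{for }N<p\le2N,\quad N=1,2,4,\dots$$
This is a run, because $\|e_p\|=\sqrt3\,h_p\le\varepsilon_p$.

For $N<p\le2N$, the feasible set of (13) does not change. For any $X$ in this set, optimality gives
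$$2t\big(\xi_p-\langle C,X\rangle\big)\le\|Y_{p-1}-X\|^2-\|Y_p-X\|^2.$$
Taking $X=Y_{p-1}$ for $p\ge N+2$ shows that $\xi_p$ is nonincreasing on this interval. Summing then gives the classical proximal estimate [Gül91]
$$\xi_{2N}-\langle C,X\rangle\le\|Y_N-X\|^2/(2tN).\tag{23}$$

Let $s=s_{2N}$ and $\zeta=h_{2N}^\gamma(a_{2N}s)^{1-\gamma}$. By Lemma 4.2, $\xi_{2N}\ge\zeta$. Choose $X$ with $w_i=a_{2N}(\Lambda s)^i$, where $\Lambda^{\gamma-1}=2d$, and with the remaining variables given by the second part of that lemma. Then $\langle C,X\rangle=\zeta/2$ and $\|X\|\le Ks^k$.

Now (17) and (23) imply $\zeta\le Ks^{2k}/N$. Since $\gamma\le2$ and $s\ge1$, we obtain
$$s^{2k+1}\ge c\,N^{1-\alpha\gamma}.$$
At the next iteration, $s_{2N+1}\ge s$ and $\beta_{2N+1}\ge cN^{-\alpha}$. Substituting in (17) proves (22). □

## 5 Convergence thresholds

### 5.1 General tolerances

In this subsection the parameters $t_p\ge\underline t>0$ are arbitrary. We begin with two Slater points, the setting of [MPRW09, Theorem 4.5]. The solution set is then compact, and a stability argument in the spirit of [Zas11] applies.

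**Proposition 5.1** (Two Slater points)**.** *Assume (H) and that (2) has a Slater point. If $\varepsilon_p\to0$, then every run is bounded and satisfies (C1) and (C2).*

*Proof.* Fix an optimal slack $\bar Z$ and put $g_p=\langle\bar Z,Y_p\rangle$. Pairing with a positive definite slack shows that the set
$$\{X\succeq0:\ \|\mathcal AX-b\|\le1,\ \langle\bar Z,X\rangle\le1\}$$
is compact. It contains $\mathcal P$.

Let $\delta_p=\operatorname{dist}(Y_p,\mathcal P)$. Apply (8) and (4) with $\bar Y$ the projection of $Y_{p-1}$ onto $\mathcal P$, and with $r_p=\langle Z_p,\bar Y\rangle+\|G_p\|^2$. For large $p$, we get
$$\delta_p^2+c\,t_pr_p+2t_pg_p\le\delta_{p-1}^2+Kt_p\varepsilon_p.\tag{24}$$

Fix $\eta>0$. By compactness there is $\beta>0$ such that, for large $p$, $\delta_p>\eta$ implies $g_p\ge\beta$, and hence $\delta_p^2\le\delta_{p-1}^2-\underline t\beta$. So $\delta_p$ eventually enters $[0,\eta]$ and stays there. Thus $\delta_p\to0$. Dividing (24) by $t_p$ gives $r_p\to0$ and $g_p\to0$, which proves (C1). By (4) the run is bounded, and since its accumulation points are solutions, (C2) follows. □

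A dual Slater point does not, however, relax the condition for primal convergence.

**Theorem 5.2** (Exact summability condition)**.** *Fix $d\ge1$, parameters $t_p\ge\underline t>0$ and tolerances $\varepsilon_p\ge0$. Among problems satisfying (H), the following statements are equivalent.*

*(i) $\sum_pt_p\varepsilon_p^{\gamma_d}<\infty$.*

*(ii) Every run on every problem of degree at most $d$ satisfies (C1), (C2) and (C3).*

*(iii) Every run on every problem of order $n=d+1$ satisfies (C3).*

*(iv) Every run on every problem of degree at most $d$ with a dual Slater point satisfies (C3).*

*Proof.* Assume (i), so that $e_p\to0$. By (9), for each $\bar Y\in\operatorname{ri}\mathcal P$ the sequence $\|Y_p-\bar Y\|$ converges and $\sum_pt_pr_p<\infty$. Hence $G_p\to0$, and (5) gives (C2). The run is therefore bounded, and $(Y_p)$ has an accumulation point $Y_\infty\in\mathcal P$.

By density, $\|Y_p-\bar Y\|$ converges for every $\bar Y\in\mathcal P$. Taking $\bar Y=Y_\infty$ proves (C3), and (C1) follows. So (i) implies (ii).

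Statement (ii) implies (iv), and it implies (iii) by Lemma 2.2. If (i) fails, then Lemma 4.3 and Proposition 4.4 show that (iii) and (iv) fail. □

For constant $t$, square-summable tolerances are thus exactly what is needed for (C3) on the class of strictly complementary problems.

**Remark 5.3** (A relative test)**.** Under (i), statement (ii) remains true for the weaker test
$$\|e_p\|\le\varepsilon_p+\eta_p\min(1,\|G_p\|)^{2/\gamma},\qquad0\le\eta_p\to0.$$
Indeed, $e_p\to0$ and $\|e_p\|^\gamma\le2\varepsilon_p^\gamma+2\eta_p^\gamma r_p$, and the last term is eventually absorbed by the left side of (9).

### 5.2 Tolerances with power decay

We can now prove the main result.

**Theorem 5.4** (Critical exponents)**.** *Let $d\ge1$, $t_p=t>0$ and $\varepsilon_p=\kappa p^{-\alpha}$ with $\kappa,\alpha>0$. Set*
$$\alpha_1=\frac1{\gamma_d+2},\qquad\alpha_2=\frac1{\gamma_d+1},\qquad\alpha_3=\frac1{\gamma_d}.$$
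*Consider the problems that satisfy (H) and have degree at most $d$.*

*(i) If $\alpha>\alpha_1$, every run satisfies (C1). If $\alpha<\alpha_1$, some problem has a run with $(G_p)$ unbounded.*

*(ii) If $\alpha>\alpha_2$, every run satisfies (C2). If $\alpha<\alpha_2$, some problem has a run with $(y_p)$ unbounded.*

*(iii) If $\alpha>\alpha_3$, every run satisfies (C3). If $\alpha\le\alpha_3$, some problem has a run for which $(Y_p)$ does not converge.*

*Proof.* Part (iii) follows from Theorem 5.2 and Proposition 4.4.

For the positive statements in (i) and (ii), note that a run remains a run when $\alpha$ is decreased. We may thus assume $\alpha\gamma<1$. Summing (9) gives $R_N^2\le KN^{1-\alpha\gamma}$, and (10) becomes
$$|\langle C,Y_N\rangle-v|+\|G_N\|^2\le K\big(N^{1-(\gamma+2)\alpha}+N^{-\alpha}\log N\big).$$
This proves (C1) for $\alpha>\alpha_1$. Multiplying by $R_N^2$, we get
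$$R_N^2\|G_N\|^2\le K\big(N^{2-2(\gamma+1)\alpha}+N^{1-(\gamma+1)\alpha}\log N\big),$$
which tends to zero for $\alpha>\alpha_2$. For fixed $\bar Y\in\operatorname{ri}\mathcal P$, relations (7) and (4) give
$$r_N\le\|G_N\|^2+KR_N\|G_N\|+K\varepsilon_N(1+r_N).$$
Hence $r_N\to0$, and (5) proves (C2).

For the negative statements, use Problem C. As $k\to\infty$, the two exponents in (22) tend to
$$\tfrac12\big(1-(\gamma+2)\alpha\big)\qquad\text{and}\qquad1-(\gamma+1)\alpha.$$
The first limit is positive for $\alpha<\alpha_1$, and the second for $\alpha<\alpha_2$. It suffices to fix $k$ large enough. □

**Corollary 5.5** (Universal exponents)**.** *Let $t_p=t>0$ and $\varepsilon_p=\kappa p^{-\alpha}$ with $\kappa,\alpha>0$. Over all runs on all problems satisfying (H), property (C1) is guaranteed if and only if $\alpha\ge1/3$, property (C2) if and only if $\alpha\ge1/2$, and property (C3) if and only if $\alpha\ge1$.*

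*Proof.* Every problem has finite degree. As $d\to\infty$, the exponents of Theorem 5.4 increase strictly to $1/3$, $1/2$ and $1$. □

### 5.3 Conclusions and perspectives

Under (H) and with a constant regularization parameter, no fixed problem requires summable tolerances. Asymptotic feasibility, dual boundedness and primal convergence each have their own critical decay.

Some finer questions remain open. For a fixed degree, we have not decided the boundary cases $\alpha=\alpha_1$ for (C1) and $\alpha=\alpha_2$ for (C2). The order of Problem C grows as $\alpha$ approaches these values, so the thresholds for (C1) and (C2) may be lower when $n$ is fixed. Finally, a specific inner solver may avoid the worst-case errors of Section 4 and allow looser tolerances.
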